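# A short convergence proof for a feasible descent SQP algorithm without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the superlinear convergence theorem of Jian, Tang, Hu and Zheng for their feasible descent SQP algorithm. The assumptions are smooth data, linearly independent active gradients, bounded iterates, bounded and uniformly positive definite Hessian approximations satisfying a Dennis–Moré condition, and second-order sufficiency at one accumulation point. The local analysis rests on one Taylor expansion of the Lagrangian about the full trial point. Evaluated at the current iterate, the expansion shows that the unit step is accepted. Evaluated at the solution, it gives the rate, and convergence of the whole sequence follows from the rate. Strict complementarity is not assumed, and the ordinary second-order sufficient condition replaces the strong one of the original theorem.

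*MSC:* 90C30; 90C55; 65K05

*Keywords:* General constrained optimization; SQP; Feasible descent algorithm; Superlinear convergence; Strict complementarity

## 1. Introduction

The problem studied in this paper is

$$
\text{(P)}\qquad \min f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\ j\in L_1,\qquad f_j(x)=0,\ j\in L_2,
$$

where $x\in\mathbb R^n$ and $L=\{1,\dots,m\}$ is the disjoint union of $L_1$ and $L_2$. Following Mayne and Polak [8], one associates with it the inequality constrained problems

$$
(\mathrm{SP}_c)\qquad \min F_c(x)=f_0(x)-c\sum_{j\in L_2}f_j(x)\quad\text{s.t.}\quad x\in X^+=\{x: f_j(x)\le0,\ j\in L\}.
$$

Feasible sequential quadratic programming (SQP) methods for such problems were developed by Panier and Tits [9,10]. They tilt the SQP direction into the feasible set and add a second-order correction against the Maratos effect. Jian, Tang, Hu and Zheng [7] made both modifications by explicit formulas. Their main result, Theorem 4.3 of Ref. [7], is that the resulting algorithm converges superlinearly without strict complementarity.

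After global convergence, the proof in Ref. [7] has three separate parts. Convergence of the whole sequence is deduced from a quoted theorem on isolated KKT points. Acceptance of the unit step is proved by locating the active set of the subproblem and expanding the objective and the constraints separately. The rate is then quoted from a theorem on a general algorithm model (Theorem 2.3 of reference [15] of that paper).

The shortest treatment of the third part known to us goes through error bounds. Bonnans [2] showed that the local analysis of SQP needs only the ordinary second-order sufficient condition and a unique multiplier. Fernández, Izmailov and Solodov [5] obtained the primal rate of perturbed and quasi-Newton SQP by estimating the KKT residual at the new point and applying a primal error bound. This approach is extended by Sarabi [11] and by Wu, Wang and Hu [12]. Those primal results take convergence of the primal–dual sequence as a hypothesis and do not concern the curve search. Applied here, they leave the first two parts to be done, and the error bound needs its own proof.

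We obtain all three parts from one formula, (4.4) below. The features of the proof are as follows:

- the unit step and the rate come from the same expansion, evaluated at two points;
- the rate is obtained by adding two inequalities between function values, with no error bound theorem and no estimate of the speed of the multipliers;
- the rate is proved along subsequences and then forces convergence of the whole sequence, so isolatedness of the KKT point is not needed;
- the active set of the subproblem is never identified;
- no lemma of Ref. [7] and no external convergence theorem is used.

The algorithm, its preliminary properties and the theorem are due to Ref. [7]. Sections 2 and 3 reprove those properties in condensed form. Several devices in Section 4 are also known. Estimating the residual at the new point is the idea of Ref. [5], and passing from the step length to the error goes back to Dennis and Moré [4]. Normalizing the error to produce a critical direction is the classical proof of second-order sufficiency [6]. Two-sided comparison of Lagrangian values is common in perturbation analysis [3], and the last step is a capture argument (cf. [1]). In view of Refs. [2,5], the weaker second-order condition is to be expected. Our contribution is the arrangement that lets a single expansion do all the local work.

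Section 2 describes the algorithm. Section 3 proves global convergence, and Section 4 proves the main theorem. Section 5 contains some closing comments.

## 2. Algorithm

Write $g_j=\nabla f_j$ and $f=(f_1,\dots,f_m)^T$. For $J\subseteq L$, let $f_J$ be the vector with entries $f_j$ and $g_J$ the matrix with columns $g_j$, $j\in J$. Put

$$
\mathcal L_c(x,\lambda)=F_c(x)+\lambda^Tf(x),\qquad I(x,\varepsilon)=\{j\in L_1: f_j(x)\ge-\varepsilon\}\cup L_2,\qquad I(x)=I(x,0).
$$

Derivatives of $\mathcal L_c$ are taken in $x$. The first two assumptions are in force throughout.

**(H1)** The functions $f_0,\dots,f_m$ are continuously differentiable.

**(H2)** For each $x\in X^+$, the vectors $g_j(x)$, $j\in I(x)$, are linearly independent.

**Pivoting operation (POP).** Given $x^k\in X^+$, start from $\varepsilon=\varepsilon_{k-1}$ and halve $\varepsilon$ until $J=I(x^k,\varepsilon)$ is empty or $\det\big(g_J(x^k)^Tg_J(x^k)\big)\ge\varepsilon$. Call the final values $\varepsilon_k$ and $I_k$.

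**Lemma 2.1.** *For each compact $C\subseteq X^+$ there is $\bar\varepsilon>0$ such that the stopping test of (POP) is passed at every $x\in C$ for every $\varepsilon\in(0,\bar\varepsilon]$. In particular, (POP) is finite.*

**Proof.** Otherwise the test fails at pairs $(z^i,\eta_i)$ with $z^i\to x\in C$, $\eta_i\to0$ and a fixed nonempty set $J=I(z^i,\eta_i)$. In the limit, $J\subseteq I(x)$ and $\det(g_J(x)^Tg_J(x))=0$, contrary to (H2). □

Define

$$
N_k=g_{I_k}(x^k),\qquad M_k=N_k(N_k^TN_k)^{-1},\qquad u^k=-M_k^Tg_0(x^k),
$$

so that $N_k^TM_k$ is the identity. Terms involving these matrices are zero if $I_k=\emptyset$. With constants $\ell,r>0$ and $\max\emptyset=0$, the parameter is updated by

$$
s_k=\max_{j\in L_2}|u_j^k|+\ell,\qquad
c_k=\begin{cases}\max\{s_k,c_{k-1}+r\},& s_k>c_{k-1},\\ c_{k-1},& s_k\le c_{k-1}.\end{cases}
\tag{2.1}
$$

Given a symmetric positive definite matrix $H_k$, the master direction $d_0^k$ solves

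$$
\min_d\ \nabla F_{c_k}(x^k)^Td+\tfrac12d^TH_kd\quad\text{s.t.}\quad f_j(x^k)+g_j(x^k)^Td\le0,\ j\in I_k.
\tag{2.2}
$$

This strictly convex program has the feasible point $d=0$, so it has a unique solution. Let $\lambda^k$ be its multiplier, extended by zero outside $I_k$, and put $\sigma_j^k=f_j(x^k)+g_j(x^k)^Td_0^k$. Then

$$
\nabla\mathcal L_{c_k}(x^k,\lambda^k)=-H_kd_0^k;\qquad \lambda_j^k\ge0,\quad \sigma_j^k\le0,\quad\lambda_j^k\sigma_j^k=0,\quad j\in I_k.
\tag{2.3}
$$

Set $\pi^k=-M_k^T\nabla F_{c_k}(x^k)$. Multiplying the first equation of (2.3) by $M_k^T$, and using $c_k\ge s_k$, we get

$$
\lambda^k_{I_k}=\pi^k-M_k^TH_kd_0^k,\qquad \pi_j^k=u_j^k+c_k\ge\ell,\quad j\in L_2.
\tag{2.4}
$$

Let $e=(1,\dots,1)^T$ and $\kappa\in(2,3)$. The tilted direction and the correction are

$$
d^k=d_0^k-\delta_kM_ke,\qquad \delta_k=\frac{\|d_0^k\|\,(d_0^k)^TH_kd_0^k}{2|e^T\pi^k|\,\|d_0^k\|+1},
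\tag{2.5}
$$

$$
d_1^k=-M_k\big(\|d_0^k\|^\kappa e+f_{I_k}(x^k+d^k)-f_{I_k}(x^k)-N_k^Td^k\big).
\tag{2.6}
$$

Since $\lambda^k\ge 0$ and $f(x^k)\le0$, relations (2.3) and (2.5) give

$$
\nabla F_{c_k}(x^k)^Td_0^k=(\lambda^k)^Tf(x^k)-(d_0^k)^TH_kd_0^k\le-(d_0^k)^TH_kd_0^k,
\tag{2.7}
$$

$$
\nabla F_{c_k}(x^k)^Td^k=\nabla F_{c_k}(x^k)^Td_0^k+\delta_ke^T\pi^k\le-\tfrac12(d_0^k)^TH_kd_0^k,
\tag{2.8}
$$

$$
f_j(x^k)+g_j(x^k)^Td^k=\sigma_j^k-\delta_k\le-\delta_k,\quad j\in I_k.
\tag{2.9}
$$

**Algorithm A** (Ref. [7]).

*Parameters:* $\varepsilon_{-1},c_{-1},\ell,r>0$, $\kappa\in(2,3)$, $\alpha\in(0,\frac12)$, $\beta\in(0,1)$.

*Data:* $x^0\in X^+$ and a symmetric positive definite $H_0$. Set $k=0$.

*Step 1.* Obtain $\varepsilon_k$ and $I_k$ from (POP).

*Step 2.* Obtain $c_k$ from (2.1).

*Step 3.* Solve (2.2). Stop if $d_0^k=0$.

*Step 4.* Form $d^k$ and $d_1^k$ by (2.5) and (2.6).

*Step 5.* Let $\tau_k$ be the largest $\tau\in\{1,\beta,\beta^2,\dots\}$ such that

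$$
\begin{aligned}
F_{c_k}(x^k+\tau d^k+\tau^2d_1^k)&\le F_{c_k}(x^k)+\alpha\tau\nabla F_{c_k}(x^k)^Td^k,\\
f_j(x^k+\tau d^k+\tau^2d_1^k)&\le0,\quad j\in L.
\end{aligned}
\tag{2.10}
$$

*Step 6.* Put $x^{k+1}=x^k+\tau_kd^k+\tau_k^2d_1^k$, choose a symmetric positive definite $H_{k+1}$, increase $k$ by one and return to Step 1.

**Remark 2.1.** Three details are stated in the form that the proofs of Ref. [7] use. The determinant test applies to the whole set $I(x^k,\varepsilon)$, the vector $\pi^k$ is the one in formula (2.23) of that paper, and the decrease test carries the factor $\alpha$.

Two elementary facts will each be used twice.

**Lemma 2.2.** (i) *Let $(x,\lambda)$ be a KKT pair of $(\mathrm{SP}_c)$ with $\lambda_j>0$ for $j\in L_2$. Then $(x,\mu)$ is a KKT pair of (P), where $\mu_j=\lambda_j$ on $L_1$ and $\mu_j=\lambda_j-c$ on $L_2$.*

(ii) *Let $x\in X^+$ and $d,d_1\in\mathbb R^n$. Suppose that $\nabla F_c(x)^Td<0$, and that $g_j(x)^Td<0$ whenever $j\in L$ and $f_j(x)=0$. Then the inequalities (2.10), written for $c,x,d,d_1$, hold strictly for all small $\tau>0$.*

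**Proof.** (i) Complementarity gives $f_j(x)=0$ on $L_2$, and $\mathcal L_c(\cdot,\lambda)=f_0+\mu^Tf$.

(ii) In each inequality, the left side minus the right side is either negative at $\tau=0$, or vanishes there and has a negative derivative. □

## 3. Global convergence analysis

If $d_0^k=0$, then $x^k$ is a KKT point of (P) by (2.3), (2.4) and Lemma 2.2(i). If $d_0^k\ne0$, then Step 5 is finite by (2.8), (2.9) and Lemma 2.2(ii). Thus Algorithm A is well defined. From now on we suppose that it generates an infinite sequence, and we add the following assumption.

**(H3)** There are $a,b>0$ such that $a\|d\|^2\le d^TH_kd\le b\|d\|^2$ for all $d$ and $k$.

**Lemma 3.1.** *Suppose that (H1)–(H3) hold and $\{x^k\}$ is bounded. Then $\underline\varepsilon:=\inf_k\varepsilon_k>0$, the parameter $c_k$ is eventually constant, and $\{M_k\}$, $\{d_0^k\}$, $\{\lambda^k\}$ are bounded.*

**Proof.** Lemma 2.1, applied to the closure of $\{x^k\}$, gives $\varepsilon_k\ge\min\{\varepsilon_{-1},\bar\varepsilon/2\}$. So the determinants of the bounded matrices $N_k^TN_k$ stay away from zero, and $M_k$ and $s_k$ are bounded. The parameter changes only when $c_{k-1}<s_k$, and then grows by at least $r$. Hence it changes finitely often. Finally, (2.7) gives $a\|d_0^k\|\le\|\nabla F_{c_k}(x^k)\|$, and (2.4) bounds $\lambda^k$. □

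Let $c$ be the final value of $c_k$. We discard the iterations before it is reached and write $F=F_c$, $\mathcal L=\mathcal L_c$. By (2.8) and (2.10), the bounded sequence $\{F(x^k)\}$ decreases, so it converges.

**Theorem 3.1.** *Suppose that (H1)–(H3) hold and $\{x^k\}$ is bounded. Let $x^k\to x^*$ along an infinite index set $K$. Then $d_0^k\to0$ and $\lambda^k\to\lambda^*$ along $K$, where $(x^*,\lambda^*)$ is a KKT pair of $(\mathrm{SP}_c)$ with $\lambda_j^*\ge\ell$ for $j\in L_2$. In particular, $x^*$ is a KKT point of (P).*

**Proof.** Take any subsequence of $K$ on which $I_k=I$ is fixed and $H_k,d_0^k,\lambda^k$ converge. Then $M_k,\pi^k,\delta_k,d^k,d_1^k$ converge too, by their formulas and Lemma 3.1. Denote the limits by bars. Every $j$ with $f_j(x^*)=0$ belongs to $I$, because $f_j(x^k)<-\underline\varepsilon$ for $j\notin I$.

Suppose that $\bar d_0\ne0$, so that $\bar\delta>0$. The limits of (2.8) and (2.9) show that Lemma 2.2(ii) applies to $x^*,\bar d,\bar d_1$. Thus some $\bar\tau=\beta^i$ satisfies (2.10) strictly for the limit data. By continuity, it satisfies (2.10) for all large $k$ in the subsequence. For these $k$ we have $\tau_k\ge\bar\tau$, and so

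$$
F(x^k)-F(x^{k+1})\ge\tfrac12\alpha\bar\tau a\|d_0^k\|^2.
$$

The left side tends to zero, a contradiction. Hence $\bar d_0=0$.

The limits of (2.3) and (2.4) now say that $(x^*,\bar\lambda)$ is a KKT pair of $(\mathrm{SP}_c)$ with $\bar\lambda_j\ge\ell$ on $L_2$. By (H2) this multiplier is unique, so neither $\bar d_0$ nor $\bar\lambda$ depends on the subsequence. As the sequences are bounded, they converge along $K$. Lemma 2.2(i) gives the last assertion. □

## 4. Strong and superlinear convergence

For an accumulation point $x^*$, let $\lambda^*$ be as in Theorem 3.1 and let $\mu^*$ be the corresponding multiplier of (P). Put $I^+=\{j\in L_1:\mu_j^*>0\}\cup L_2$. Note that $I^+=\{j\in L:\lambda_j^*>0\}$, and that $f_j(x^*)=0$ for all $j\in I(x^*)$. Two more assumptions are needed.

**(H4)** The functions $f_0,\dots,f_m$ are twice continuously differentiable on an open set containing $X^+$. The sequence $\{x^k\}$ is bounded and has an accumulation point $x^*$ at which

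$$
W:=\nabla^2f_0(x^*)+\sum_{j\in L}\mu_j^*\nabla^2f_j(x^*)=\nabla^2\mathcal L(x^*,\lambda^*)
$$

satisfies $v^TWv>0$ for every $v\ne0$ with

$$
g_j(x^*)^Tv=0,\ j\in I^+;\qquad g_j(x^*)^Tv\le0,\ j\in I(x^*).
\tag{4.1}
$$

**(H5)** $\|(\nabla^2\mathcal L(x^k,\lambda^k)-H_k)d^k\|=o(\|d^k\|)$.

**Remark 4.1.** Ref. [7] requires $v^TWv>0$ for every $v\neq0$ that satisfies just the equalities in (4.1). Its hypotheses therefore imply ours.

In the next two lemmas, $K$ is **any** infinite index set along which $x^k\to x^*$. All limits and order symbols refer to $k\to\infty$ in $K$. We drop the index $k$ and put

$$
t=\|d_0\|>0,\qquad y=x+d+d_1.
$$

By Theorem 3.1, $t\to0$ and $\lambda\to\lambda^*$. Formulas (2.5) and (2.6), with Lemma 3.1, give

$$
\delta=O(t^3),\qquad d=d_0+O(t^3),\qquad d_1=O(t^2),\qquad y-x=d_0+O(t^2).
\tag{4.2}
$$

Since $\nabla^2\mathcal L(x,\lambda)\to W$ and $H$ is bounded, (H5) yields

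$$
Hd_0=Wd_0+o(t).
\tag{4.3}
$$

**Lemma 4.1.** *Suppose that (H1)–(H5) hold. Then $y\in X^+$ for large $k\in K$, and $\lambda_jf_j(y)=o(t^2)$ for all $j\in L$. Moreover, for any points $w=w^k\to x^*$,*

$$
\mathcal L(w,\lambda)=F(y)+\tfrac12(w-y)^TW(w-y)+o\big(t^2+\|w-y\|^2\big).
\tag{4.4}
$$

**Proof.** For $j\notin I_k$ we have $\lambda_j=0$ and $f_j(x)<-\underline\varepsilon$, so $f_j(y)<0$ for large $k$. For $j\in I_k$, relations (4.2), (2.6) and (2.9) give

$$
\begin{aligned}
f_j(y)&=f_j(x+d)+g_j(x)^Td_1+O(t^3)\\
&=f_j(x)+g_j(x)^Td-t^\kappa+O(t^3)=\sigma_j-t^\kappa+O(t^3).
\end{aligned}
$$

This is negative for large $k$, since $\sigma_j\le0$ and $\kappa<3$. Its product with $\lambda_j$ is $o(t^2)$, since $\lambda_j\sigma_j=0$ and $\kappa>2$.

It follows that $\mathcal L(y,\lambda)=F(y)+o(t^2)$. Also, by (2.3), (4.2) and (4.3),

$$
\nabla\mathcal L(y,\lambda)=-Hd_0+W(y-x)+o(t)=o(t).
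$$

So (4.4) is Taylor's formula for $\mathcal L(\cdot,\lambda)$ about $y$. □

We now evaluate (4.4) at $w=x$ and at $w=x^*$.

**Lemma 4.2.** *Suppose that (H1)–(H5) hold. Then*

(i) *$\tau_k=1$ for all large $k\in K$;*

(ii) *$\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$ along $K$.*

**Proof.** (i) Take $w=x$ in (4.4). By (4.2) and (4.3),

$$
F(y)-F(x)=\lambda^Tf(x)-\tfrac12d_0^THd_0+o(t^2).
$$

By (2.7) and (4.2), $\nabla F(x)^Td=\lambda^Tf(x)-d_0^THd_0+O(t^3)$. Therefore

$$
F(y)-F(x)-\alpha\nabla F(x)^Td=(1-\alpha)\lambda^Tf(x)-(\tfrac12-\alpha)d_0^THd_0+o(t^2).
$$

The right side is at most $-(\frac12-\alpha)at^2+o(t^2)$, which is negative for large $k$. Since $y\in X^+$, the step $\tau=1$ passes (2.10), and $x^{k+1}=y$.

(ii) We claim that $z=y-x^*$ is $o(t)$. If not, pass to a subsequence on which $t=O(\|z\|)$ and $z/\|z\|\to v$. Take $w=x^*$ in (4.4), and also expand $\mathcal L(\cdot,\lambda^*)$ about its stationary point $x^*$. Both points $x^*,y$ lie in $X^+$ and both multipliers are nonnegative, so

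$$
\begin{aligned}
F(x^*)&\ge\mathcal L(x^*,\lambda)=F(y)+\tfrac12z^TWz+o(\|z\|^2),\\
F(y)&\ge\mathcal L(y,\lambda^*)=F(x^*)+\tfrac12z^TWz+o(\|z\|^2).
\end{aligned}
$$

Adding these and dividing by $\|z\|^2$ gives $v^TWv\le0$.

For $j\in I(x^*)$ we have $g_j(x^*)^Tv=\lim f_j(y)/\|z\|\le0$. For $j\in I^+$ this limit is zero, because $\lambda_j\to\lambda_j^*>0$ and $\lambda_jf_j(y)=o(t^2)$. Thus the unit vector $v$ satisfies (4.1), contradicting (H4). This proves the claim.

Finally, (4.2) gives $t\le\|x-x^*\|+\|z\|+O(t^2)=\|x-x^*\|+o(t)$. Hence $t=O(\|x-x^*\|)$ and $z=o(\|x-x^*\|)$. □

The main theorem follows. By Remark 4.1, it contains Theorems 4.2 and 4.3 of Ref. [7].

**Theorem 4.1.** *Suppose that Algorithm A generates an infinite sequence and (H1)–(H5) hold. Then $x^k\to x^*$, $\lambda^k\to\lambda^*$, $\tau_k=1$ for all large $k$, and*

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

**Proof.** There are $\rho>0$ and $\bar k$ such that

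$$
k\ge\bar k,\quad \|x^k-x^*\|\le\rho\quad\Longrightarrow\quad\|x^{k+1}-x^*\|\le\tfrac12\|x^k-x^*\|.
\tag{4.5}
$$

Otherwise we could choose indices $k_1<k_2<\cdots$ with $\|x^{k_i}-x^*\|\le1/i$ at which the last inequality fails. This would contradict Lemma 4.2(ii) for $K=\{k_i\}$.

As $x^*$ is an accumulation point, some $k$ satisfies the premise of (4.5). By induction so do all later indices, and $x^k\to x^*$. Now apply Theorem 3.1 and Lemma 4.2 with $K$ the set of all indices. □

**Remark 4.2.** Ref. [7] also shows that $x^k\to x^*$ without (H5). We did not need this, but it too follows from a standard argument under (H1)–(H4). By the second-order sufficiency theorem [6], a KKT point satisfying the condition in (H4) is a strict local minimizer, here of $(\mathrm{SP}_c)$. All accumulation points lie in $X^+$ and have the same value of $F$. So for some $\rho>0$ none of them satisfies $0<\|x-x^*\|\le2\rho$. Theorem 3.1, (2.5) and (2.6) give $x^{k+1}-x^k\to0$. If there were a second accumulation point, the sequence would therefore enter the shell $\rho\le\|x-x^*\|\le2\rho$ infinitely often and accumulate there, which is impossible.

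## 5. Concluding remarks

The local proof uses three properties of the full trial point: it is feasible, its complementarity residual is $o(t^2)$, and the gradient of the Lagrangian there is $o(t)$. The bound $\kappa<3$ provides the first, the bound $\kappa>2$ the second, and (H5) the third. The last two combine into the expansion (4.4), from which the unit step and the rate are read off.

The argument also shows why strict complementarity is unnecessary. A constraint that is active at $x^*$ with a zero multiplier enters only through the signs $\lambda_j\ge0$ and $f_j(y)\le0$. These hold whether or not the constraint is active in the quadratic subproblem.
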